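# The Communication Cost of Incremental Collaborative Translation Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and How showed that robots with $k$ inter-robot measurements can solve translation estimation through a server, with communication nearly linear in $k$ and logarithmic in the accuracy. They left the incremental setting open. We study the number of bits needed to keep the server's estimate within $\epsilon(1+f^\star)$ of the optimal cost $f^\star$ after every update, and show that the logarithmic dependence is lost. With fixed local maps, the answer is $k\min\{k,\epsilon^{-1/2}\}$. If local maps may change in any way that does not decrease their cost functions, it is $k\epsilon^{-3/4}$ for $\epsilon\ge k^{-4/3}$. Both answers are tight up to a factor $k^{o(1)}$ for small $\epsilon$ and a constant number of robots, when the input size, the data range and $1/\epsilon$ are polynomial in $k$. Under these assumptions, maps that only gain measurements need just $k^{1+o(1)}$ bits at constant accuracy. Their exponent of $1/\epsilon$ is left between $1/2$ and $3/4$. The lower bounds cover randomized interactive protocols. The matching protocols are deterministic but not computationally efficient.

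## I. Introduction

Robots that build a common map usually have more computation than bandwidth. Tian and How [1] exploit this imbalance for rotation averaging and translation estimation. Each robot eliminates its interior variables and uploads a spectral sparsifier of the resulting Schur complement, which the server uses as a preconditioner. For a constant number of robots with $k$ inter-robot measurements, accuracy $\epsilon$ in translation estimation then costs $O(k\log k+k\log(1/\epsilon))$ transmitted numbers.

This guarantee concerns one solve on a finished graph. In simultaneous localization and mapping (SLAM), measurements keep arriving and an estimate is needed throughout. The conclusion of [1] proposes an incremental extension as future work. Repeating the batch method after each inter-robot measurement costs about $k^2$ in total. Sending only the changes is not straightforward either, because one new separator or local measurement can alter every entry of a Schur complement.

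We determine how far such an extension can go. The nearly linear dependence on $k$ can be kept, but the dependence on $1/\epsilon$ must become polynomial. The exponent depends on how the local maps may change.

**Table I.** Total bits, up to $k^{o(1)}$ factors, under the assumptions in the abstract and for $\epsilon\ge k^{-4/3}$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| One batch solve [1] | | $k$ |
| Incremental, fixed maps | $k\epsilon^{-1/2}$ | $k\epsilon^{-1/2}$ |
| Incremental, growing maps | $k\epsilon^{-1/2}$ | $k\epsilon^{-3/4}$ |
| Incremental, monotone maps | $k\epsilon^{-3/4}$ | $k\epsilon^{-3/4}$ |

**Contributions.**

- We prove the lower bounds in Table I for two robots (Theorems 1 and 2). The bound for fixed maps extends to rotation averaging with arbitrarily small noise (Corollary 1).
- We give protocols with unrestricted local computation that attain the upper bounds (Theorem 3). Their communication is polylogarithmic in the number of local variables and local updates.
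- For monotone maps, we show that keeping a $\delta$-approximation of a Schur complement at the server takes $k^{1\pm o(1)}\delta^{-6}$ bits, for inputs of polynomial size and $k^{-1/6}\le\delta\le1/\log^2k$ (Theorem 4). A single sparsifier needs only $O(k\delta^{-2})$ edges.

**Paper Organization.** Section II reviews earlier work and Section III defines the problem. Sections IV and V present the lower bounds and the protocols. The proofs are in the appendices.

### Notations and Preliminaries

We identify a symmetric matrix with its form, and write $X(u,v)=u^\top Xv$ and $X(u)=\|u\|_X^2=u^\top Xu$. The restriction of $X$ to a subspace $V$ is $X|_V$. As in [1], $A\approx_\delta B$ means $e^{-\delta}B\preceq A\preceq e^\delta B$. The least such $\delta$ defines a metric on positive definite matrices.

Schur complements of Laplacians are Laplacians. We also use the following result of Batson, Spielman and Srivastava.

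**Fact 1** ([2]). *If $X=\sum_i a_ia_i^\top$ on an $r$-dimensional space and $0<\theta<1$, there are weights $s_i\ge0$, of which $O(r/\theta^2)$ are nonzero, with $\sum_i s_ia_ia_i^\top\approx_\theta X$.*

## II. Related Works

### A. Incremental Collaborative SLAM

DDF-SAM 2.0 [3] repeatedly exchanges summaries of local maps, and riMESA [4] spreads consensus iterations over time. We are not aware of earlier matching bounds on the communication needed to remain near-optimal after every update. The closest work is [1], whose architecture and refinement iteration we use.

### B. Sparsification of Changing Graphs

Online row sampling [5] maintains a sparsifier with $k\delta^{-2}$ edges, up to logarithms, when edges arrive directly between $k$ vertices. It does not give this bound for Schur complements, whose increments are dense. Dynamic vertex sparsifiers [6], [7], and the recent almost-linear algorithm for incremental effective resistance [8], bound running time in terms of the whole graph and its updates. We need bounds in terms of the separators alone. For a static graph, $\Omega(k\delta^{-2}\log k)$ bits are necessary in the nontrivial range of $\delta$ [9].

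### C. Distributed Monitoring and Online Prediction

Our model is a form of distributed functional monitoring [10]. Lemma 1 combines the halving algorithm [11] with a choice of radius familiar from region growing [12]. Lemma 2 uses divide-and-conquer over time [13], a log-determinant potential as in [5], and sparsification on a low-dimensional subspace as in [14].

## III. Problem Formulation

### A. Incremental Translation Estimation

The coordinates of translation estimation decouple, so we take scalar variables. A measurement $e=(i,j)$ with weight $w_e>0$ and value $z_e$ has cost $\frac{w_e}{2}r_e(x)^2$, where $r_e(x)=x_j-x_i-z_e$. The variables are divided among $m$ robots. At time $t$, the local measurements of robot $\alpha$ have total cost $f_t^\alpha$, and

$$f_t(x)=\sum_{\alpha=1}^m f^\alpha_t(x)+\sum_{e\text{ inter-robot}}\frac{w_e}{2}r_e(x)^2,\qquad f_t^\star=\min_x f_t(x).$$

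Local graphs need not be connected. In particular, a pose that has not yet been visited is an isolated variable.

At time $0$ there are no inter-robot measurements. At each time $t=1,\dots,N$, either an inter-robot measurement arrives or one robot changes its local measurements. At most $k$ inter-robot measurements arrive in total, and their endpoints become *separators*. We distinguish three increasingly general regimes.

- **Fixed maps:** local measurements never change.
- **Growing maps:** local measurements are only added.
- **Monotone maps:** any change is allowed for which $f_t^\alpha\ge f_{t-1}^\alpha$ pointwise.

**Problem 1 (Incremental Translation Estimation).** After each time $t$, the server must output values for the current separators whose best extension $x$ to the remaining variables satisfies

$$f_t(x)-f_t^\star\le\epsilon(1+f_t^\star).\tag{1}$$

### B. Communication and Computation Architecture

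Robots exchange messages with the server, using any number of rounds per time step. An inter-robot measurement is shown for free to the server and to the two robots involved. Local measurements are private. There is a common clock, computation is unrestricted, and the cost is the worst-case total number of bits. A randomized protocol must satisfy (1) with probability at least $2/3$ at each individual time.

All parties know $k$, $\epsilon$ and a size parameter $U\ge2$. This parameter bounds $m$, $k$, $N$, the numbers of variables and measurements, and all $|z_e|$, $w_e$ and $1/w_e$. We put $\ell=\log(U/\epsilon)$. The notation $\widehat O$ hides a factor $\ell^{O(1)}2^{O(\sqrt{\log(k/\epsilon)})}$.

## IV. Communication Lower Bounds

Throughout this section, $k$ exceeds a sufficiently large absolute constant and $\epsilon$ is below a sufficiently small one. The proofs are in Appendix I.

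### A. Fixed Maps

**Theorem 1 (Lower bound for fixed maps).** *Every randomized protocol for Problem 1 with fixed maps uses $\Omega(k\min\{k,\epsilon^{-1/2}\})$ bits, even for $m=2$ and $U=k^{O(1)}$.*

In the hard instance, one robot holds a bipartite graph between $T$ hubs and $\Theta(k)$ separators. New measurements displace the hubs one at a time. When $T\ll\epsilon^{-1/2}$, each estimate reveals most edge weights of the displaced hub. For $\epsilon\le k^{-2}$, the theorem shows that solving from scratch after every measurement is optimal up to logarithms.

**Corollary 1 (Rotation averaging).** *The bound of Theorem 1 also holds for rotation averaging on $\mathrm{SO}(2)$ or $\mathrm{SO}(3)$, with the geodesic or chordal cost of [1] and criterion (1). The noise can be arbitrarily small if the common scale of the weights is unrestricted.*

### B. Monotone Maps

**Theorem 2 (Lower bound for monotone maps).** *Every randomized protocol for Problem 1 with monotone maps uses $\Omega(k\min\{k,\epsilon^{-3/4}/\log k\})$ bits, even for $m=2$ and $U=k^{O(1)}$.*

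Here the robot gains information along $v+\eta p$, where $v$ is a known Walsh vector and $p$ is a secret unit vector. It then gains information along $v-\eta p$, so that only a multiple of $\eta^2pp^\top$ records the secret. About $\eta^{-4}$ such remainders fit within the sign constraints of a Laplacian.

The robot can erase these remainders by raising them to a multiple of the identity. It can do so $\eta^{-2}$ times before its Hessian grows appreciably, which allows about $\eta^{-6}$ secrets. Each adds one unit to the optimal cost, so all of them are visible to the server when $\epsilon\eta^{-6}\lesssim\eta^2$.

## V. Algorithms and Performance Guarantees

### A. Tracking a Quadratic Form

We first show that a short description of a whole sequence can be turned into a protocol that does not know the future. A *$\rho$-codebook* for a class of sequences in a metric space is a set $\mathcal Z$ of sequences with the following property: each sequence in the class stays within distance $\rho$ of a single $Z\in\mathcal Z$ at all times.

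**Lemma 1 (From codebooks to protocols).** *Suppose a class has a $\rho$-codebook of size at most $2^B$, where $B\ge2$ is an integer. For every integer $J\ge1$, a sender who observes a sequence of the class online can keep a receiver within distance $5\cdot3^J\rho$ of it, using $B^{1+1/J}+O(B\log(BJ))$ bits. The protocol is deterministic and one-way.*

Next we describe the sequences that the robots will track. Fix $\Lambda\ge2$ and $\lambda\in[1/\Lambda,1]$. For a $k\times k$ matrix $S$ and $z\in\mathbb R^k$, define a form on $\mathbb R^{k+1}$ by

$$Q[S,z](x,s)=\|x-sz\|_S^2+\lambda s^2,\qquad (x,s)\in\mathbb R^k\times\mathbb R .$$

Let $X_0,\dots,X_N$ be forms on $\mathbb R^{k+1}$ with leading $k\times k$ blocks $S_t$. The sequence is *admissible with $R$ resets* if it satisfies three conditions.

1. $\Lambda^{-1}I\preceq X_t\preceq\Lambda I$.
2. $X_t$ is a sum of at most $(k+1)^2$ terms $aa^\top$, where each $a$ has at most three nonzero entries.
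3. $X_t\succeq X_{t-1}$, except at up to $R$ *reset* times. At a reset, $X_t\succeq Q[S_{t-1},z_t]$ for some $z_t$ with $\|z_t\|\le\Lambda$.

In particular, $S_t$ is always nondecreasing.

**Lemma 2 (Codebook for admissible sequences).** *Let $0<\rho\le1$, $\ell'=\log(2Nk\Lambda/\rho)$ and $D=\lceil\sqrt{\log((k+R)\ell'/\rho)}\rceil$. Admissible sequences with $R$ resets have a $\rho$-codebook of size $2^B$, where*

$$B\le 2^{O(D)}\ell'^2(k+R)\rho^{-6}+O(Rk\ell').$$

Both lemmas are proved in Appendix II.

### B. Incremental Translation Estimation

Each robot has $k$ slots, which it assigns to its separators in order of appearance. Let $F_t^\alpha:\mathbb R^k\to\mathbb R$ be its local cost minimized over its interior variables, plus $\frac\lambda2\|x\|^2$. Here $\lambda=(\epsilon/U)^{O(1)}$ is sufficiently small. Unassigned slots occur only in the last term. The function $F_t^\alpha$ is nondecreasing in $t$, and its Hessian is a Laplacian plus $\lambda I$. Let $F_t$ be the sum of these functions and the inter-robot costs, and let $F_t^\star$ be its minimum.

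The protocol occasionally *synchronizes* by solving the current problem to high precision. After a synchronization at time $\tau$, it fixes a multiplier $y_e$ for each existing inter-robot measurement. Later measurements have $y_e=0$. Write $\sum_\alpha g_\alpha^\top x^\alpha$ for the linear part of $\sum_ey_er_e(x)$, and define

$$G^\alpha_t(x)=F_t^\alpha(x)+g_\alpha^\top x-\min_{x'}\big(F_\tau^\alpha(x')+g_\alpha^\top x'\big),\qquad G_t^0(x)=\sum_e\frac{w_e}{2}\Big(r_e(x)-\frac{y_e}{w_e}\Big)^2 .$$

These functions are nonnegative for $t\ge\tau$. Expanding the squares gives

$$F_t=G_t^0+\sum_\alpha G_t^\alpha+c(y),\tag{2}$$

where $c(y)$ depends on neither $x$ nor $t$. The server knows $G_t^0$ exactly. Robot $\alpha$ tracks the form $X_t^\alpha$ on $\mathbb R^{k+1}$ whose value at $(x,1)$ is $2G^\alpha_t(x)+\lambda$.

**Algorithm 1: Incremental Collaborative Translation Estimation** (parameter $\delta\le1/4$)

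Synchronize at time $0$. Then, at each time $t$:

1. Each robot uses Lemma 1 to keep $\widetilde X_t^\alpha\approx_\delta X_t^\alpha$ at the server.
2. The server minimizes $\widetilde G_t(x)=G_t^0(x)+\frac12\sum_\alpha\|(x^\alpha,1)\|^2_{\widetilde X_t^\alpha}$.
3. If the minimum is at most $\epsilon\phi/(8\delta^2)$, it outputs the minimizer. Otherwise it synchronizes and outputs $\bar x$.

*To synchronize:* compute a high-precision minimizer $\bar x$ of $F_t$ by the iterative refinement of [1]. Send rounded multipliers $y_e\approx w_er_e(\bar x)$ to the robots. From their reported costs, compute $\phi\in[\frac12(1+F_t^\star),\,1+F_t^\star]$.

**Theorem 3 (Communication of Algorithm 1).** *Let $0<\epsilon<1$. Algorithm 1 solves Problem 1 deterministically with*

*(a) $\widehat O(mk\min\{k,\epsilon^{-1/2}\})$ bits for fixed maps, using $\delta=\epsilon^{1/4}/4$;*

*(b) $\widehat O(m(k+\epsilon^{-3/4})\epsilon^{-3/4})$ bits for growing or monotone maps, using $\delta=\epsilon^{1/8}/4$.*

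The proof is in Appendix III. By (2), the approximation error acts only on the cost accumulated since the last synchronization. About $\delta^2/\epsilon$ synchronizations therefore suffice, each costing about $k$ bits per robot. Tracking costs about $k\delta^{-2}$ for fixed maps and $k\delta^{-6}$ for monotone maps. Balancing the two costs gives the exponents.

**Remark 1 (Computation).** Lemma 1 searches an exponentially large codebook. Theorem 3 shows that the exponents in Theorems 1 and 2 cannot be increased in the range of Table I. It does not provide a practical solver.

### C. Tracking the Schur Complement

The same arguments apply to the sparsification step of [1] on its own.

**Theorem 4 (Incremental sparsification).** *Suppose maps are monotone, and the server must hold a $\delta$-approximation of one robot's Schur complement after every step. For $0<\delta<1$, this can be done deterministically with $\widehat O(k\delta^{-6})$ bits, where $\delta$ replaces $\epsilon$ in $\widehat O$. For large $k$ and $\delta\le1/\log^2k$, every randomized protocol needs $\Omega(k\min\{k,\delta^{-6}/\log^7k\})$ bits, even for $U=k^{O(1)}$.*

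This is also proved in Appendix III.

## VI. Conclusion

Keeping a collaborative estimate current requires polynomially many bits in $1/\epsilon$, up to the saturation points in Theorems 1 and 2. The exponent is $1/2$ for fixed maps and $3/4$ for monotone maps, and the dependence on $k$ remains almost linear.

Two questions remain. First, the construction for Theorem 2 revises local measurements, so it does not determine the exponent for growing maps. Second, it is open whether the bounds of Theorem 3 can all be attained in polynomial time.

## References

[1] Y. Tian and J. P. How, "Spectral sparsification for communication-efficient collaborative rotation and translation estimation," arXiv:2210.05020, 2022.

[2] J. Batson, D. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," STOC, 2009.

[3] A. Cunningham, V. Indelman and F. Dellaert, "DDF-SAM 2.0: Consistent distributed smoothing and mapping," ICRA, 2013.

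[4] D. McGann and M. Kaess, "riMESA: Consensus ADMM for real-world collaborative SLAM," arXiv:2603.01178, 2026.

[5] M. Cohen, C. Musco and J. Pachocki, "Online row sampling," APPROX, 2016.

[6] D. Durfee, Y. Gao, G. Goranci and R. Peng, "Fully dynamic spectral vertex sparsifiers and applications," STOC, 2019.

[7] L. Chen, G. Goranci, M. Henzinger, R. Peng and T. Saranurak, "Fast dynamic cuts, distances and effective resistances via vertex sparsifiers," FOCS, 2020.

[8] "Incremental all-pairs effective resistance in almost-linear time," arXiv:2612.24247, 2026.

[9] C. Carlson, A. Kolla, N. Srivastava and L. Trevisan, "Optimal lower bounds for sketching graph cuts," SODA, 2019.

[10] G. Cormode, S. Muthukrishnan and K. Yi, "Algorithms for distributed functional monitoring," SODA, 2008.

[11] N. Littlestone, "Learning quickly when irrelevant attributes abound," Machine Learning, 1988.

[12] P. Seymour, "Packing directed circuits fractionally," Combinatorica, 1995.

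[13] D. Eppstein, "Offline algorithms for dynamic minimum spanning tree problems," J. Algorithms, 1994.

[14] A. Kolla, Y. Makarychev, A. Saberi and S.-H. Teng, "Subgraph sparsification and nearly optimal ultrasparsifiers," STOC, 2010.

[15] N. Fine, "On the Walsh functions," Trans. Amer. Math. Soc., 1949.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

## Appendix I. Analysis of the Lower Bounds

### A. Auxiliary Result

Each hard instance depends on independent uniform vectors $\sigma_1,\dots,\sigma_T\in\{\pm1\}^n$. It has two robots and $O(n)$ time steps, and its inter-robot measurements do not depend on $\sigma$. The server's outputs are therefore functions of the time-stamped transcript $\Pi$ and the random coins $\xi$.

**Lemma 3.** *Let $n$ and $T$ exceed a large constant. Suppose that for each $i$, some function of $(\Pi,\xi,\sigma_{<i})$ is within Hamming distance $n/10$ of $\sigma_i$ with probability at least $1/2$. Then the protocol uses $\Omega(nT)$ bits.*

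*Proof.* A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. Conditioning on whether the decoding succeeds gives

$$H(\sigma_i\mid\Pi,\xi,\sigma_{<i})\le1+\tfrac12(0.47n)+\tfrac12n .$$

By the chain rule, $H(\Pi)\ge T(n/4-1)$. A protocol with $C$ bits has at most $2^{O(C+n)}$ transcripts, including senders and the boundaries between messages and steps. Hence $C=\Omega(nT)$. ∎

### B. Proof of Theorem 1

Let $n=\lfloor k/3\rfloor$ and $T=\min\{n,\lfloor10^{-3}\epsilon^{-1/2}\rfloor\}$. Robot 2 has one variable $o$, and we measure all variables relative to it. Robot 1 has variables $a_1,\dots,a_T,b_1,\dots,b_n$. It holds a measurement $(a_i,b_j)$ with value $0$ and weight $W_{ij}=(3+\sigma_{ij})/2\in\{1,2\}$ for every $i,j$.

First, the measurements $(o,b_j)$ arrive, with value $0$ and weight $\gamma=40T$. Then, for each $i$ in turn, two measurements $(o,a_i)$ of weight $\Gamma=38n$ arrive, with values $+1$ and $-1$. This is $n+2T\le k$ measurements.

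Consider the time just after the first measurement of pair $i$. Evaluating the cost at $0$ gives $f^\star\le\Gamma T$. The linear terms of earlier pairs cancel, so the minimizer is harmonic outside $\{o,a_i\}$. Write it as $x^\star=\kappa h$, where $h(o)=0$, $h(a_i)=1$ and $0\le h\le1$. The equation at $a_i$ is

$$\Gamma(1-\kappa)=\kappa\sum_jW_{ij}(1-h(b_j)),$$

so $\kappa\in[0.95,1]$. The equation at $b_j$ is

$$\gamma h(b_j)=W_{ij}(1-h(b_j))+\sum_{i'\ne i}W_{i'j}\big(h(a_{i'})-h(b_j)\big).$$

Let $M=\max_jh(b_j)$. Harmonicity gives $h(a_{i'})\le M$ for $i'\ne i$. Taking the maximizing $j$ shows that $\gamma M\le2$. For every $j$ we then have $|\gamma h(b_j)-W_{ij}|\le2TM\le0.1$. Thus $\gamma x^\star(b_j)\le1.1$ if $W_{ij}=1$, and $\gamma x^\star(b_j)\ge1.8$ if $W_{ij}=2$.

Suppose the output $\hat x$ satisfies (1). The excess cost is half the Laplacian energy of $\hat x-x^\star$. Keeping only the edges $(o,b_j)$ gives

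$$\sum_j\big(\gamma\hat x(b_j)-\gamma x^\star(b_j)\big)^2\le2\gamma\epsilon(1+\Gamma T)\le3120\,\epsilon T^2n .$$

Decode $W_{ij}$ by comparing $\gamma\hat x(b_j)$ with $1.45$. Each mistake contributes at least $1/9$ to this sum, so there are fewer than $n/10$ mistakes. Lemma 3 completes the proof. ∎

### C. Proof of Corollary 1

In the preceding instances, replace each value $z$ by a rotation through the angle $sz$ about a fixed axis. Replace each weight $w$ by $w/s^2$ for the geodesic cost, or by $w/(2s^2)$ for the chordal cost. Relative to the all-identity ground truth, the noise is at most $s$.

Fix $R_o=I$ and write $R_i=\mathrm{Exp}(sx_i)$ using shortest logarithms. At the decoding times the graph is connected, so bounded cost implies a bound on $x$ that is independent of $s$. As $s\to0$, the rotation cost converges uniformly on bounded sets to the translation cost with measurements along the chosen axis.

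There are finitely many instances and times. For small enough $s$, the axial coordinate of any $\epsilon/2$-accurate rotation estimate therefore satisfies (1) for the scalar problem. Theorem 1 applies. ∎

### D. Proof of Theorem 2

**Realizing a quadratic.** Let $n=2^d$ be the largest power of two below $k$. Robot 1 has variables $o,b_1,\dots,b_n$ and one interior variable. Robot 2 has $n+1$ variables and no local measurements. The first $n+1$ steps match these to $o,b_1,\dots,b_n$ by measurements of weight $1$ and value $0$. The optimal cost is then that of robot 1, and the total excess cost is at least robot 1's excess cost.

Let $x\in\mathbb R^n$ hold the values of the $b_j$ relative to $o$. Consider a quadratic in $x$ with minimum $c\ge0$, whose Hessian has off-diagonal entries at most $-1/n$ and row sums at least $1$. Robot 1 can realize it as follows.

- The negated off-diagonal entries are the weights between the $b_j$, and the row sums are the weights to $o$.
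- The measurement values are the corresponding differences at the minimizer.
- Two unit-weight measurements with values $\pm\sqrt c$ join $o$ to the interior variable.

The local cost is the given quadratic plus the squared offset of the interior variable. It therefore suffices to construct a nondecreasing sequence of such quadratics.

**Walsh vectors.** Index coordinates by $j\in\{0,1\}^d$. Let $v_i(j)=n^{-1/2}(-1)^{\langle i-1,j\rangle}$, where $i-1$ is written in binary. Let $E_l(j,j')=2^l/n$ if $j$ and $j'$ agree in their lowest $l$ bits, and $0$ otherwise. Each $E_l$ is an orthogonal projection with unit row sums.

The sum of $v_iv_i^\top$ over an aligned block of $2^l$ indices has entries $\pm E_l(j,j')$. Every prefix is a union of aligned blocks of distinct sizes. This gives the classical entrywise bound [15]

$$\Big|\sum_{i'\le i}v_{i'}v_{i'}^\top\Big|\le\sum_{l=0}^dE_l .\tag{3}$$

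**The secrets.** For a large constant $C_1$, set

$$\eta=(C_1\epsilon)^{1/8},\qquad h=\Big\lfloor\frac{\eta^{-4}}{8\ln n}\Big\rfloor,\qquad T=\min\{n,\lfloor h\eta^{-2}\rfloor\}.$$

If $h=0$, then $\epsilon^{-3/4}/\log k=O(\epsilon^{-1/4})$ and Theorem 1 suffices. Otherwise $T$ exceeds a large constant and is $\Omega(\min\{k,\epsilon^{-3/4}/\log k\})$.

Put $p_i=\sigma_i/\sqrt n$, and divide $1,\dots,T$ into consecutive groups of size $h$, the last possibly shorter. With probability at least $0.98$, both of the following hold.

- $\sum_{i\le T}p_ip_i^\top\preceq C_0I$ for an absolute constant $C_0$. Indeed, a $T\times n$ random sign matrix with $T\le n$ has norm $O(\sqrt n)$ with probability at least $0.99$ [16, Theorem 4.4.5].
- For every prefix of every group, the off-diagonal entries of $\sum p_ip_i^\top$ have magnitude at most $\eta^{-2}/n$. By Hoeffding's inequality, each entry fails with probability at most $2e^{-\eta^{-4}/(2h)}\le2n^{-4}$.

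If either property fails, we define the transcript to be empty.

**The updates.** The initial quadratic is $\frac12S_0(x)$, where

$$S_0=4\sum_{l=0}^d(I-E_l)+10(I-E_0)+100(d+1)I .$$

In phase $i$, let $u=v_i+\eta p_i$ and $u'=v_i-\eta p_i$. The robot makes these updates in order.

1. It adds $\frac12(u^\top x-1)^2$.
2. It adds $\frac12(u^\top x+1)^2+(u'^\top x)^2$.
3. If a group of size $h$ has just ended, it adds $2\eta^2x^\top\big(C_0I-\sum_{\text{group}}p_{i'}p_{i'}^\top\big)x$.

Every added function is nonnegative. The first two sum to $2(v_i^\top x)^2+2\eta^2(p_i^\top x)^2+1$. At any time, the Hessian is therefore $S_0$ plus the following terms:

- four times a prefix sum from (3);
- $4\eta^2\sum p_{i'}p_{i'}^\top$, over a prefix of one group;
- a multiple of $I$ with coefficient at most $4C_0\eta^2T/h\le4C_0$;
- possibly $uu^\top$, whose entries have magnitude at most $4/n$.

Its off-diagonal entries are at most $(-10+4+4)/n$, and its row sums are at least $96(d+1)-8$. It lies between $100I$ and $O(\log n)I$. Hence the sequence is realizable with $U=k^{O(1)}$.

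**Decoding.** Just before phase $i$, the quadratic is $\frac12S(x)+i-1$, where $S$ is determined by $\sigma_{<i}$. After the first update, the minimum is at most $T$, and the minimizer satisfies

$$u=(1+u^\top S^{-1}u)\,Sx^\star .$$

From the server's output $\hat x$, form $\hat u=(1+v_i^\top S^{-1}v_i)S\hat x$. The two scalar factors differ by at most $3\eta/100$, and $\|Sx^\star\|\le2$. If (1) holds, then

$$\|S(\hat x-x^\star)\|^2\le2\|S\|\epsilon(1+T)=O(\epsilon\eta^{-6})=O(\eta^2/C_1).$$

For large $C_1$, it follows that $\|\hat u-u\|\le\eta/4$. Thus $(\hat u-v_i)/\eta$ is within $1/4$ of $p_i$, and at most $n/16$ of its signs are wrong. This happens with probability at least $0.98\cdot\frac23>\frac12$, so Lemma 3 applies. ∎

## Appendix II. Performance Guarantees for Tracking

### A. Proof of Lemma 1

Let $d$ be the metric, let $X_t$ be the observed sequence, and let $Z^\star$ be a codeword within $\rho$ of it at all times. Both parties maintain a set $\mathcal W$, initially the whole codebook. We keep $Z^\star\in\mathcal W$.

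At time $t$, the sender chooses $Z^\circ\in\mathcal W$ with $d(Z_t^\circ,X_t)\le\rho$. For $0\le j\le J$, set

$$r_j=2\cdot3^j\rho,\qquad \mathcal B_j=\{Z\in\mathcal W:d(Z_t,Z^\circ_t)\le r_j\},\qquad h_j=\log_2\frac{|\mathcal W|}{|\mathcal B_j|}.$$

**Case $h_J<1$.** The sender stays silent. The receiver outputs $Z_t'$ for any $Z'\in\mathcal W$ whose ball of radius $r_J$ at time $t$ contains more than half of $\mathcal W$. Such a codeword exists, since $Z^\circ$ is one. Its ball meets $\mathcal B_J$, so the error is at most $2r_J+\rho\le5\cdot3^J\rho$.

**Case $h_J\ge1$.** Since $B\ge h_0\ge\dots\ge h_J\ge1$, some $j<J$ satisfies $h_j\le B^{1/J}h_{j+1}$. Put $h=\lceil h_j\rceil$.

Consider the balls of radius $r_j$ that are centered in $\mathcal W$ and contain at least a $2^{-h}$ fraction of it. A random list of $B2^h$ members of $\mathcal W$ misses one of these balls with probability at most $2^Be^{-B}<1$. The parties can therefore agree on a list that meets them all.

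The sender transmits $j$, $h$ and the position in this list of some $Z'\in\mathcal B_j$. This takes $h+O(\log(BJ))$ bits. Both parties replace $\mathcal W$ by

$$\{Z\in\mathcal W:d(Z_t,Z'_t)\le r_j+2\rho\}$$

and repeat the procedure at the same time $t$.

The new set contains $Z^\star$. It lies in $\mathcal B_{j+1}$ because $2r_j+2\rho\le r_{j+1}$. Each message thus reduces $\log_2|\mathcal W|$ by at least $h_{j+1}\ge1$, and costs at most $B^{1/J}h_{j+1}+O(\log(BJ))$ bits. The total reduction is at most $B$, which proves the bound. ∎

### B. Auxiliary Result

**Lemma 4 (Splitting).** *Let $0\prec A\preceq X$ and $\widetilde A\approx_\rho A$, with $\rho\le1/10$. Suppose $X\preceq(1+\rho^2)A$ on a subspace $K$, and let $V$ be the $\widetilde A$-orthogonal complement of $K$. Then*

$$|X(u,v)|\le3\rho\|u\|_X\|v\|_X\qquad(u\in K,\ v\in V).\tag{4}$$

*If also $Y\approx_\rho X|_V$, then $\widetilde A|_K\oplus Y\approx_{6\rho}X$.*

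*Proof.* Since $\widetilde A(u,v)=0$, we have $|A(u,v)|\le(e^\rho-1)\|u\|_A\|v\|_A\le2\rho\|u\|_X\|v\|_X$. Cauchy–Schwarz for $X-A\succeq0$ gives $|(X-A)(u,v)|\le\rho\|u\|_X\|v\|_X$. This proves (4), which implies $X\approx_{4\rho}X|_K\oplus X|_V$. Finally, $X|_K\approx_{2\rho}\widetilde A|_K$. ∎

### C. Proof of Lemma 2

We encode each admissible sequence by a bit string. The decoded sequences form the codebook. Put $\rho_j=\frac12\cdot12^{j-D}\rho$ and $\theta=\rho_0^2$. A *word* has $O(\ell'+D)$ bits.

**Encoding a restriction.** If the decoder knows a subspace $V$, then $O(\theta^{-2}\dim V)$ words specify a form $Y\approx_\theta X_t|_V$.

To see this, discard the vectors in condition 2 whose projections onto $V$ have squared norm below $\theta/(10\Lambda(k+1)^2)$. Apply Fact 1 on $V$, with accuracy $\theta/3$, to the rest. The resulting weights are polynomial in $k\Lambda/\theta$. Each rescaled vector has at most three nonzero entries, which we round to one word each. Since $X_t\succeq\Lambda^{-1}I$, discarding and rounding together contribute less than $\theta/2$ to the error.

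**Selecting times.** Keep time $0$ and every reset. Also keep each time at which $\ln\det X_t$ has increased by at least $\theta$ since the last kept time. Every other $X_t$ dominates the last kept form, with log-determinant gap below $\theta$, and so is within distance $\theta$ of it.

The blocks $S_t$ are nondecreasing, and $\det X_t/\det S_t\in[1/\Lambda,\Lambda]$. The increases of $\ln\det X_t$ between resets therefore sum to at most $2(k+R+1)\ln\Lambda$. Hence at most $M=O((k+R)\ell'/\theta)$ times are kept.

Encode these times, mark the resets, and encode the rounded vectors $z_t$. This takes $O(M+Rk)$ words.

**The tree.** Let $p=\lceil M^{1/D}\rceil=2^{O(D)}$. Repeating the last time if necessary, place the consecutive intervals between kept times at the leaves of a complete $p$-ary tree of depth $D$. Each node is the union of its children's intervals.

At a node $[a,c]$ of depth $j$, the decoder will know:

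- (I1) a form $\widetilde X_a\approx_{\rho_j}X_a$, with leading block $\widetilde S_a$;
- (I2) a subspace $K\subseteq\mathbb R^k\times\{0\}$ on which $S_c\preceq(1+\rho_j^2)S_a$.

At every node other than the root, we also require

$$k-\dim K\le(\ln\det S_c-\ln\det S_a)/\theta .\tag{5}$$

At the root, take $K=\{0\}$ and encode $X_0$ on the whole space.

**Passing (I1) to the children.** Let $t$ be one of the $p+1$ endpoints of the children. If $(a,t]$ has no reset, set $A_t=X_a$. Otherwise set $A_t=Q[S_a,z_r]$, where $r$ is the last reset in $(a,t]$. In both cases $A_t\preceq X_t$, and $A_t$ has leading block $S_a$.

From (I1) and the rounded $z_r$, the decoder obtains $\widetilde A_t\approx_{2\rho_j}A_t$ with leading block $\widetilde S_a$. Let $V_t$ be the $\widetilde A_t$-orthogonal complement of $K$. Encode $Y_t\approx_\theta X_t|_{V_t}$. By (I2), Lemma 4 applies with parameter $2\rho_j$. It yields $\widetilde X_t\approx_{\rho_{j+1}}X_t$.

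**Passing (I2) to the children.** Every $V_t$ contains the $\widetilde S_a$-orthogonal complement $W$ of $K$ in $\mathbb R^k$. For a child $[a',c']$, diagonalize $Y_{c'}|_W$ relative to $Y_{a'}|_W$. Let $W'$ be the span of the eigenvectors with eigenvalue at most $e^{3\theta}$, and set $K'=K\oplus W'$.

Let $\Delta=S_{c'}-S_{a'}\succeq0$. On $K$ we have $\Delta\preceq\rho_j^2S_{a'}$. On $W'$ we have $\Delta\preceq(e^{5\theta}-1)S_{a'}\preceq6\rho_j^2S_{a'}$. For $u\in K$ and $v\in W'$, applying (4) to $X_{a'}$ gives

$$\Delta(u+v)\le12\rho_j^2\big(S_{a'}(u)+S_{a'}(v)\big)\le24\rho_j^2S_{a'}(u+v)\le\rho_{j+1}^2S_{a'}(u+v).$$

This is (I2) for the child.

The remaining eigenvectors span a space of dimension $k-\dim K'$ on which $S_{c'}\succeq e^\theta S_{a'}$. By Courant–Fischer, at least that many eigenvalues of $S_{a'}^{-1}S_{c'}$ are at least $e^\theta$. All its eigenvalues are at least $1$, so (5) follows.

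**Length.** A node takes $O(p\theta^{-2}(k-\dim K+1))$ words. The right sides of (5) telescope along each level, and a level has at most $p^D\le2^DM$ nodes. The tree therefore takes $2^{O(D)}(k+R)\ell'\theta^{-3}$ words, where $\theta^{-3}=2^{O(D)}\rho^{-6}$. The error at any time is at most $\rho_D+\theta\le\rho$. ∎

## Appendix III. Analysis of the Protocols

### A. Auxiliary Result

The next lemma is the standard argument for sketched least squares.

**Lemma 5.** *Let $G$ and $\widetilde G$ be nonnegative, strictly convex quadratics with $e^{-\delta}G\le\widetilde G\le e^\delta G$ and $\delta\le1/4$. The minimizer $\tilde x$ of $\widetilde G$ satisfies $G(\tilde x)-\min G\le2\delta^2\min G$.*

*Proof.* Let $X$ and $\widetilde X$ be the homogenized forms, and let $x^\star$ minimize $G$. Put $u=(\tilde x,1)$, $u^\star=(x^\star,1)$, $h=u-u^\star$ and $\beta=e^\delta-1$. Optimality gives $\widetilde X(u,h)=X(u^\star,h)=0$. Hence

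$$X(h)=X(u,h)\le\beta\|u\|_X\|h\|_X,\qquad X(u)=X(u^\star)+X(h).$$

It follows that $X(h)\le\frac{\beta^2}{1-\beta^2}X(u^\star)\le2\delta^2X(u^\star)$. ∎

### B. Proof of Theorem 3

Here "polynomial" means at most $(U/\epsilon)^{O(1)}$. Effective resistances within a connected component are at most $U^2$. Thus the nonzero eigenvalues of all the Laplacians and their Schur complements are at least $U^{-O(1)}$, and $f_t$ has a minimizer of norm $U^{O(1)}$.

Choose $\lambda$ so that $0\le F_t^\star-f_t^\star\le\epsilon/4$ and $m\lambda\le\epsilon/10$. To obtain (1), it then suffices to achieve

$$F_t(x)-F_t^\star\le\tfrac\epsilon2(1+F_t^\star).\tag{6}$$

We first assume that step 1 of the algorithm is correct.

**Synchronization.** At time $0$, the minimizer is $0$. At a later time $\tau$, let $\widetilde H$ be the Hessian of $\widetilde G_\tau$. The iteration $x\leftarrow x-\widetilde H^{-1}\nabla F_\tau(x)$ contracts the error in the energy norm by a factor $e^\delta-1<1/3$. Rounding iterates and gradients to $O(\ell)$ bits adds an inverse-polynomial error per iteration. Any inverse-polynomial precision is therefore reached with $O(mk\ell^2)$ bits. This is enough for $\bar x$ to satisfy (6) and for the server to compute $\phi$.

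Nonnegativity in (2) gives $c(y)\le F_\tau^\star$. With exact multipliers, the minimizer of $F_\tau$ makes every $G_\tau^\alpha$ and $G_\tau^0$ vanish, so equality holds. The function $c$ is quadratic in $y$ with polynomial coefficients. We may therefore choose the precision so that $c(y)\ge F_\tau^\star-\epsilon/20$.

**Accuracy.** Let $G_t=F_t-c(y)+m\lambda/2$ and $v_t=\min G_t$. By (2), $\widetilde G_t$ is within a factor $e^{\pm\delta}$ of $G_t$. If the test in step 3 passes, Lemma 5 bounds the excess cost by

$$2\delta^2v_t\le e^\delta\epsilon\phi/4\le\tfrac\epsilon2(1+F_t^\star).$$

This proves (6).

**Number of synchronizations.** If the test fails, then $v_t\ge\epsilon(1+F_\tau^\star)/(21\delta^2)$. Also $v_t\le F_t^\star-F_\tau^\star+\epsilon/10$. Since $\delta\le1/4$, these give

$$1+F_t^\star\ge\Big(1+\frac{\epsilon}{42\delta^2}\Big)(1+F_\tau^\star).$$

The optimum is polynomial, so there are at most $R=O((1+\delta^2/\epsilon)\ell)$ synchronizations after time $0$. For fixed maps there are also at most $k$.

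**Codebook for monotone maps.** Between synchronizations, $G_t^\alpha$ is nondecreasing, and hence so is $X_t^\alpha$. After a synchronization at $\tau$, the new function $G_\tau^\alpha$ has minimum $0$, attained at some $z$. Its form is $Q[S_\tau,z]$, so time $\tau+1$ satisfies the reset condition.

If $G_t^\alpha$ has minimum $c\ge0$ at $\hat x$, then the value of $X_t^\alpha$ at $(x,s)$ is

$$\|x-s\hat x\|_{S_t}^2+(2c+\lambda)s^2 .$$

Since $S_t$ is a Laplacian plus $\lambda I$, this gives condition 2. The quantities $\|\hat x\|$, $c$ and $1/\lambda$ are polynomial, which gives condition 1 with polynomial $\Lambda$. Lemma 2 therefore applies.

**Codebook for fixed maps.** Let $L$ be the robot's Schur complement on its final separators, and let $q_t$ be the number of slots assigned at time $t$. Consider the period after a synchronization at $\tau$, and let $I_\tau$ project onto the first $q_\tau$ slots.

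Take the final unregularized reduced cost, add $g_\alpha^\top x+\frac\lambda2\|I_\tau x\|^2$, and subtract the minimum. This minimum is the constant subtracted in $G_t^\alpha$. The result is $\frac12\|x-z\|_{L+\lambda I_\tau}^2$ for a vector $z$ of polynomial norm. During this period, the value of $X_t^\alpha$ at $(x,s)$ is therefore

$$\min_{x'}\big\|(x_1,\dots,x_{q_t},x')-sz\big\|^2_{L+\lambda I_\tau}+\lambda\sum_{i>q_\tau}x_i^2+\lambda s^2.$$

Replacing $L$ by a $\rho/2$-approximation changes every such form by at most $e^{\pm\rho/2}$. By Fact 1 and the eigenvalue bound above, this approximation needs $O(k\min\{k,\rho^{-2}\})$ edges with rounded weights. The term $\lambda s^2$ absorbs an inverse-polynomial rounding of $z$.

A codeword lists this graph, the assignment and synchronization times, and one vector $z$ per period. For inverse-polynomial $\rho$, its length is

$$B=O\big(k\ell(\min\{k,\rho^{-2}\}+R+1)\big).$$

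**Total cost.** Apply Lemma 1 with $J=\lceil\sqrt{\log(2k\ell/\epsilon)}\rceil$ and $\rho=\delta/(5\cdot3^J)$. In both regimes $\log B=O(J^2)$, so the factors $3^J$ and $B^{1/J}$ are absorbed by $\widehat O$.

The assumption on step 1 now follows by induction over time. A history with at most $R$ synchronizations extends, by staying constant, to a sequence covered by the codebook. Tracking is thus correct at the current time, and the count above shows that the number of synchronizations remains at most $R$.

For fixed maps, $R=O(\min\{k,\epsilon^{-1/2}\ell\})$, and each robot uses $\widehat O(k\min\{k,\epsilon^{-1/2}\})$ bits. For monotone maps, $R=O(\epsilon^{-3/4}\ell)$, and each robot uses $\widehat O((k+R)\epsilon^{-3/4}+Rk)$ bits. These are the claimed bounds. ∎

### C. Proof of Theorem 4

**Upper bound.** Let $L_t$ be the Schur complement, padded with zeros. Its nonzero eigenvalues are at least some known $\mu=U^{-O(1)}$. Set $\lambda=\delta\mu/(10k)$. The sequence $Q[L_t+\lambda I,0]$ is admissible without resets. Lemmas 1 and 2 track it to accuracy $\delta/4$ with $\widehat O(k\delta^{-6})$ bits.

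The server chooses a Laplacian $\widetilde L$ with nonzero eigenvalues at least $\mu$, such that $\widetilde L+\lambda I$ is within $\delta/4$ of the tracked block. The true $L_t$ is one such choice. Thus $\widetilde L+\lambda I\approx_{\delta/2}L_t+\lambda I$.

The indicator of a component of either graph has energy at most $\lambda k<\mu/2$ in the other. A zero-one vector outside the kernel has energy at least $\mu/2$, so the two kernels agree. Removing $\lambda I$ on their complement adds at most $2\lambda/\mu\le\delta/5$ to the error. Hence $\widetilde L\approx_\delta L_t$.

**Lower bound.** Use the construction of Appendix I-D with $\eta=C\delta\log n$ for a large constant $C$. The assumption on $\delta$ ensures that $h\ge1$ and that $T$ is large, with $T=\Omega(\min\{k,\delta^{-6}/\log^7k\})$.

After the first update of phase $i$, the server holds $\widetilde S\approx_\delta S+uu^\top$. Consequently,

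$$\|(\widetilde S-S)v_i-u\|\le O(\delta\log n)+2\eta|p_i^\top v_i|.$$

The variable $p_i^\top v_i$ has mean zero and variance $1/n$. For large $C$ and $n$, the right side is at most $\eta/4$ with probability at least $0.99$. We can therefore decode $\sigma_i$ as before, with overall probability above $1/2$. Lemma 3 gives $\Omega(nT)$ bits. ∎
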